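# One Changed Word: The Sample Complexity of World Models with Language-Controlled Components

Claude

*Autonomous unpublished manuscript*

## Abstract

World models with language-controlled components are meant to make reinforcement learning data-efficient on unseen tasks. Their guarantees, however, are identifiability theorems, which assume unlimited data. We show that the gap between identifiability and learnability is exponential, and that a small change of protocol closes it. We study sparse dynamics on $n$ categorical latent variables, seen through an arbitrarily entangled observation function. If the instruction is fixed throughout each episode, both recovering a component and controlling the system can take $2^{\Omega(\sqrt n)}$ episodes, even when the model is identifiable and its latent dynamics are known. If the agent may change one word for one step, polynomially many episodes suffice, with unknown dynamics and an unknown causal graph. The agent then learns the latent model of every word combination. Keeping its encoder correct costs $O(\sqrt T)$ episodes along any sequence of $T$ tasks, and any learner that works on the identified states can be run from observations with polynomial overhead.

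## 1 Introduction

Reinforcement learning (RL) agents often fail when familiar elements appear in a new combination. An agent trained on *open drawer* and *close window* should need little further experience to *open window*. Wang & Huang (2025) address this with WM3C, a world model in which each slot of an instruction controls its own block of latent variables. They prove that the blocks are identifiable, and they report gains in data efficiency and adaptation.

Existing theory does not connect these two findings. Identifiability compares exact distributions, including their values on states that no finite dataset contains. RL theory, for its part, shows that most tractable classes of dynamics become intractable behind an unknown observation function (Amortila et al., 2024). The polynomial guarantee of Misra et al. (2021) for factored latent dynamics requires each part of the observation to be emitted by a single factor.

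This leaves a basic question: *when does language control make a world model learnable from polynomially many episodes?*

We find that the answer depends on when the words are chosen. During an episode with a fixed instruction, the state can accumulate a record of that instruction. The observation function can then use the record to disguise the effects of the words. A word chosen at the last moment has not yet been recorded. We call such a one-step replacement a *probe*.

Probes add no information at the population level, yet they reduce the sample complexity from exponential to polynomial. The main tool is a robust identifiability theorem (Theorem 1). It shows that a model which predicts the probed word on typical episodes has the correct word effects at *all* of the exponentially many states. From it we derive guarantees for learning the dynamics, maintaining the encoder and acting in unseen tasks (Theorems 2 and 3, Corollaries 1 and 2). Theorem 4 and Proposition 2 show that probes and our two additional assumptions are needed. To our knowledge, these are the first polynomial guarantees for RL in this model.

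## 2 World Models with Probed Language Components

We first describe the environment and the probes. We then present the identifiability result and the learning procedure built on it. The longer proofs are in the appendix.

### 2.1 Motivation and Intuitions

We use the generative model of Wang & Huang (2025), with categorical variables in place of continuous ones. Let $Q=\{0,\dots,q-1\}$ with $q\ge2$. The state is $s_t\in Q^n$, for $t=1,\dots,H$. A known partition $I_1,\dots,I_m$ of its coordinates defines components $c_{i,t}$ of sizes $n_i$.

A task is an instruction $l=(l_1,\dots,l_m)$, with words $l_i\in\{0,\dots,k_i-1\}$ and $k=\max_i k_i$. Actions lie in $Q^{n'}$ with $n'\le n$. The *context* is $w_t=(s_{t-1},a_{t-1})$, and $w_1$ is empty. Given the past, the coordinates of $s_t$ are drawn independently, and the observation and reward depend only on $s_t$:

$$
s_{j,t}\sim p_{j,t}(\cdot\mid l_i,w_t)\quad(j\in I_i),\qquad [o_t,r_t]\sim g_t(\cdot\mid s_t). \tag{1}
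$$

Rewards are nonnegative and sum to at most $1$. Word $0$ is the *default*. The *training tasks* are the $1+\sum_i(k_i-1)$ instructions with at most one non-default word.

**Definition 1 (Probe).** In a probed episode, a slot $i$, a time $t$ and a word $v$ of that slot are drawn uniformly and hidden from the policy. The state $s_t$ is generated with $v$ in place of $l_i$. Nothing after step $t$ is used.

The effect of the words on a component is described by the log-odds vector

$$
\ell_{i,t}(c,w)_v=\sum_{j\in I_i}\log\frac{p_{j,t}(c_j\mid v,w)}{p_{j,t}(c_j\mid 0,w)},\qquad b_{i,t}=\operatorname{softmax}(\ell_{i,t}). \tag{2}
$$

**Proposition 1 (Word posterior).** For any task and policy, the law of $v$ given $(i,t)$ and the history through step $t$ is $b_{i,t}(c_{i,t},w_t)$.

This is Bayes' rule, since only the factors for $c_{i,t}$ depend on $v$. A probe therefore supplies a noisy label for one component. The meaning of the label is unknown, however, and it changes with the unobserved context. The difficulty is to align these meanings across exponentially many contexts without compounding errors over time.

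### 2.2 Identifiability Theory

Let $e(c)=(\mathbf 1[c_j=y])_{j\in I_i,\,y\neq0}$. By (2), $\ell_{i,t}(c,w)=\ell_{i,t}(0,w)+\Lambda_{i,t}(w)e(c)$ for a matrix $\Lambda_{i,t}(w)$. We assume the following for all indices and arguments, with known constants.

1. **Invertibility.** A known finite class $\Phi$ contains an encoder with $\phi^*_t(o_t)=s_t$ almost surely.
2. **Positivity.** $p_{j,t}(y\mid v,w)\ge\eta>0$.
3. **Variability.** $\|\Lambda_{i,t}(w)z\|_\infty\ge\gamma$ for every nonzero $z$ with entries in $\{0,\pm1,\pm2\}$, where $0<\gamma\le1$.
4. **Overlap.** $|\ell_{i,t}(c,w)_v-\ell_{i,t}(c,w)_{v'}|\le\log B$.
5. **Sparsity.** Each $p_{j,t}$ depends on at most $d\ge1$ coordinates of $w$, its parents. Each coordinate of $w_t$ has at most $d$ children.

The mechanisms $p$, their graph and the kernels $g_t$ are unknown. We call mechanisms *admissible* if they satisfy Assumptions 2–5.

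Assumptions 1–3 are quantitative, categorical forms of those of Wang & Huang. For $q=2$ and $k_i=n_i+1$, the non-default rows of $\Lambda$ form their variability matrix, with differences in place of derivatives. Its invertibility implies Assumption 3 for some $\gamma$. Assumptions 4 and 5 are additional. Overlap holds with $B=\eta^{-2d}$ if each word alters at most $d$ default mechanisms per step.

Throughout, $\mathrm{poly}$ denotes a quantity at most $(nHkB\gamma^{-1}\eta^{-d^2})^{C}$ for an absolute constant $C$.

**Definition 2 (Relabeling).** A relabeling $\sigma=(\sigma_t)$ permutes, at each time, the coordinates within each component and the values of each coordinate. It leaves actions unchanged, and it does not depend on the task or the context.

Recovery up to a relabeling implies block-wise identification at each time step.

**Theorem 1 (Robust identifiability).** *Let $p,\hat p$ be admissible, let $\hat\phi$ be any encoder, and put $\hat s_t=\hat\phi_t(o_t)$ and $\hat w_t=(\hat s_{t-1},a_{t-1})$. Let $D=n3^{2d+1}$ and $0\le\kappa<\gamma/(D+1)$. Let $G$ be the event*

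$$
\|\hat\ell_{i,t}(\hat c_{i,t},\hat w_t)-\ell_{i,t}(c_{i,t},w_t)\|_\infty\le\kappa\quad\text{for all }i,t.
$$

*Suppose that $P(G^c)<\eta^{10d^2}/n^4$, where $P$ is the law of the default task under independent uniform actions. Then there is a relabeling $\sigma$ such that*

$$
\|\hat\ell_{i,t}(\sigma_tc,\sigma_{t-1}w)-\ell_{i,t}(c,w)\|_\infty\le D\kappa\quad\text{for all }i,t,c,w. \tag{3}
$$

*Moreover, on $G$ we have $\hat s_t=\sigma_ts_t$ for every $t$.*

Neither the probability threshold nor the error bound depends on $H$.

The case $\kappa=0$ gives ordinary identifiability from the training tasks without probes. Indeed, $e^{\ell_v}$ is the likelihood ratio between the observable transition kernels of two training tasks, so their exact episode laws determine it.

### 2.3 Learning Composable World Models

The encoder is trained only to predict the probed word. For an encoder $\psi$ and mechanisms $\hat p$, the loss on a probe is

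$$
\mathcal L(\psi,\hat p)=\big\|\hat b_{i,t}\big(\psi_t(o_t)_{I_i},\,(\psi_{t-1}(o_{t-1}),a_{t-1})\big)-\mathbf 1_v\big\|_2^2, \tag{4}
$$

where $\mathbf 1_v$ is a one-hot vector. This is a squared-loss counterpart of the mutual information term in WM3C. No observations are reconstructed. We fix the constants

$$
\Gamma=\frac{\gamma}{2kB},\quad \zeta=\frac{\Gamma}{4B\sqrt{mH}},\quad \kappa=\frac{\zeta}{2D},\quad \mu=\frac{\Gamma^2}{4mHB},\quad\lambda=\frac{\mu}{8B}.
$$

**Learning the dynamics.** Collect two batches of probed episodes in the default task, with uniform actions. Only instructions of training tasks are ever issued.

On the first batch, minimize (4) over $\Phi$ and a finite net of admissible mechanisms, obtaining $(\hat\phi,\hat p)$. Decode the second batch with $\hat\phi$, and fit transition probabilities $\tilde p$ and rewards $\tilde r$ by least squares.

We call rewards *local* if $\bar r_t(s)=\mathbb E[r_t\mid s_t=s]$ is a sum of at most $n$ unknown $[0,1]$-valued functions, each of at most $d$ coordinates.

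**Theorem 2 (One model for all tasks).** *Let $\epsilon,\delta\in(0,1/2)$. After $\mathrm{poly}\cdot\epsilon^{-2}\log(|\Phi|/(\epsilon\delta))$ episodes, with probability at least $1-\delta$ there is a relabeling $\sigma$ such that:*

1. *$\hat p$ satisfies (3);*
2. *every entry of $\tilde p$ is within $\epsilon$ of the corresponding entry of the relabeled $p$;*
3. *if rewards are local, then $|\tilde r_t(\sigma_ts)-\bar r_t(s)|\le\epsilon$ for all $t,s$.*

**Adapting the encoder.** A new task can visit states on which $\hat\phi$ is wrong. We therefore freeze $\hat p$ and continue to train the encoder.

Let $\Psi$ consist of all relabelings of members of $\Phi$. It contains $\psi^*=\sigma\circ\phi^*$, and $\log|\Psi|\le\log|\Phi|+nH\log(n\,q!)$. Start with equal weights on $\Psi$. After each probe, multiply the weight of $\psi$ by $e^{-\lambda\mathcal L(\psi,\hat p)}$. Decode each observation by weighted plurality vote.

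Let $\mathrm{err}_u$ be the probability that the vote of episode $u$ differs from $\psi^*$ anywhere in an *unprobed* run of that episode's task and policy.

**Theorem 3 (A total mistake budget).** *Suppose $\hat p$ satisfies (3). For any adaptively chosen sequence of tasks and policies,*

$$
\mathbb E\sum_{u\text{ probed}}\mathrm{err}_u\ \le\ M:=32B\mu^{-2}\log|\Psi|\ \le\ \mathrm{poly}\cdot\log(2|\Phi|).
$$

*If $p$ is known, this holds with $\hat p=p$, $\Psi=\Phi$ and $\sigma$ the identity.*

A single budget covers all $\prod_ik_i$ tasks. Their state distributions may be arbitrarily far from the training distribution.

**Corollary 1 (Unseen tasks).** *Suppose rewards are local. After the number of episodes in Theorem 2, both statements below hold with probability at least $1-\delta$. Neither uses further reward feedback or updates to the dynamics.*

1. *On any adaptively chosen sequence of $T$ tasks, with one episode each, the agent's expected regret is at most $\epsilon T+2\sqrt{MT}$.*
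2. *For any task distribution $\nu$, after $\lceil M/\epsilon\rceil$ probed episodes drawn from $\nu$, a frozen agent has expected suboptimality at most $2\epsilon$ on a fresh task from $\nu$.*

**Arbitrary rewards and learners.** The same procedure gives a general reduction.

**Corollary 2 (From states to observations).** *Consider a learner that sees $(\sigma_ts_t,r_t)$ and plays $N$ unprobed episodes. Suppose that, for every relabeling $\sigma$, its output has expected suboptimality at most $\epsilon_0$ on a task from $\nu$. Then, for $\epsilon\in(0,1)$, an agent that sees only $(o_t,r_t)$, can probe and can sample from $\nu$ attains $\epsilon_0+\epsilon$ within*

$$
\mathrm{poly}\cdot(N+1)\,\epsilon^{-1}\log(2|\Phi|)
$$

*episodes. If $p$ is known, the hypothesis is needed only for the identity relabeling.*

## 3 Lower Bounds

Three questions remain:

- Can the components be learned efficiently with a fixed instruction per episode?
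- Is it enough to probe in the training tasks?
- Are overlap and sparsity needed?

### 3.1 Fixed Instructions

**Theorem 4 (Identifiable but not learnable).** *For every large $L$ there is a latent model, known to the learner together with its reward, with the following properties. It has two slots, $n=\Theta(L^2)$ binary variables, $k_i=n_i+1$ words, binary actions and $H=\Theta(L)$. It is admissible with $d=1$, $B=3$, $\gamma=\log2$ and $\eta=\Theta(L^{-2})$. Every task has optimal value at least $0.96$.*

*There is a class of $2^L$ bijective observation functions such that, when the true one is drawn uniformly, every learner using at most $2^{L/2}$ unprobed episodes in tasks of its choice fails in both of the following ways.*

1. *With probability at least $1-7\cdot2^{-L/2}$, there is no injection $h$ such that its encoder outputs $h(c_{1,t})$ with probability at least $0.9$ in each training task. Here $t=H-L$.*
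2. *Its output policy has expected return at most $6\cdot2^{-L/2}$ in every task.*

*For a second class of the same size, the bound in part 2 holds in a fixed unseen task even if the learner may probe in all training tasks.*

With probes in the tasks of interest, Theorem 3 solves each of these problems in $L^{O(1)}$ episodes.

### 3.2 Overlap and Sparsity

**Proposition 2.** *Drop either Assumption 4 or the bound on children in Assumption 5. Then estimating $p$ to accuracy $1/20$ up to a relabeling, with probability $2/3$, can require $e^{\Omega(n)}$ episodes. This holds with $|\Phi|=2$, $H\le2$ and constant $\eta,\gamma$, even if the instruction may change at every step.*

## 4 Conclusion

Identifiability of language-controlled components does not imply that they can be learned efficiently. Changing one word for one step makes them learnable, under an otherwise unrestricted invertible observation function. The results suggest two design choices: vary the instruction within episodes, and keep adapting the encoder in new tasks. WM3C freezes its observation encoder during adaptation. In the model studied here, the dynamics provably transfer, while the encoder may not.

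## A Appendix

### A.1 Related Work

**Reinforcement learning from rich observations.** Factored dynamics are statistically tractable when states are observed (Kearns & Koller, 1999; Mutti et al., 2022). Action prediction gives rich-observation bounds polynomial in the number of latent states (Mhammedi et al., 2023), which is $q^n$ here. Misra et al. (2021) avoid this dependence when the observation splits into separately emitted parts.

The closest work is Amortila et al. (2024). They prove hardness even for known latent dynamics. Their positive results use coverability conditions, whose coefficients can be exponential in $n$ here, or true states revealed in hindsight. Corollary 2 follows the pattern of their hindsight reduction, but no state is ever revealed. Theorem 4 shares their idea of hiding a relabeling in the observation function. It must also defeat words whose effects make the model identifiable.

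**Causal representation learning.** Predicting an auxiliary variable to recover latents goes back to Hyvärinen & Morioka (2016). Population identifiability has been obtained from per-step interventions (Lippe et al., 2022; 2023) and from sparse mechanisms (Lachapelle et al., 2024). Mahajan et al. (2025) prove population extrapolation to new attribute combinations. Finite-sample analyses exist for linear mixing (Acartürk et al., 2024; Lee et al., 2026) and for nonlinear ICA (Jiang, 2026), where no policy shifts the state distribution.

**Online learning.** The vote is due to Littlestone & Warmuth (1994). Occasional probing is a form of label-efficient prediction (Cesa-Bianchi et al., 2005).

### A.2 Proof of Theorem 1 (Robust Identifiability)

We find one history all of whose small edits lie in $G$. We read a relabeling off these edits and extend it to all states by interpolation.

**Lemma 1.** *Let $F=\sum_{J\in\mathcal J}F_J$ be a vector-valued function on a product set, where $F_J$ depends only on the coordinates in $J$ and $|J|\le a$. Suppose $\|F\|\le\kappa$ at every point that differs from a fixed $y^\circ$ only within a single $J\in\mathcal J$. Then $\|F\|\le|\mathcal J|3^a\kappa$ everywhere.*

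*Proof.* Fix $y$. Let $y^T$ equal $y$ on $T$ and $y^\circ$ elsewhere, and put $A_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}F(y^T)$. Möbius inversion gives $F(y)=\sum_SA_S$. The term $A_S$ vanishes unless $S$ is contained in some $J$, and in that case $\|A_S\|\le2^{|S|}\kappa$. Finally, $\sum_{S\subseteq J}2^{|S|}=3^{|J|}$. ∎

Let $G_t$ be the set of histories satisfying the inequalities of $G$ through step $t$. We construct $\sigma_t$ by induction. Assume that $\hat s_{t-1}=\sigma_{t-1}s_{t-1}$ for every history in $G_{t-1}$. For $t=1$ there is nothing to assume. Fix $i$ and omit the subscripts $i,t$.

**Step 1: a history with good edits.** For $j,j'\in I_i$, let $J_{jj'}$ be the union of the parents of $p_{j,t}(\cdot\mid\cdot,w)$ and of $\hat p_{j',t}(\cdot\mid\cdot,\sigma_{t-1}w)$, both viewed as functions of $w$. Then $|J_{jj'}|\le2d$.

An *edit* adds fixed vectors modulo $q$ to $w_t$ and to $c_{i,t}$. The first is supported in one $J_{jj'}$, and the second on at most two coordinates. There are at most $n^4q^{2d+2}$ edits, including the zero edit.

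Draw a latent history through step $t$ from $P$. Independently, draw an observation $O_\tau(s)$ from $g_\tau(\cdot\mid s)$ for every time $\tau$ and state $s$. Equip every edited history with the observations attached to its states.

The probability of a latent history is a product of mechanism factors and constant action factors. An edit changes at most $2d+2d^2+2$ factors: those of the edited coordinates and of their children. Each factor lies in $[\eta,1]$. Hence the law of an edited history is at most $\eta^{-(2d^2+2d+2)}P$.

Since $q\le1/\eta$, the probability that some edit lies outside $G_t$ is at most

$$
n^4\eta^{-(2d^2+4d+4)}P(G^c)\le n^4\eta^{-10d^2}P(G^c)<1.
$$

Fix an outcome in which all edits lie in $G_t$, with unedited component and context $(c^\circ,w^\circ)$.

For $c$ within Hamming distance two of $c^\circ$, let $f(c)$ be component $i$ of $\hat\phi_t(O_t(s))$, where $s$ is $s_t$ with that component replaced by $c$. The function $f$ does not depend on the edit made to the context. By the induction hypothesis, every edited pair $(c,w)$ satisfies

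$$
\|\hat\ell(f(c),\sigma_{t-1}w)-\ell(c,w)\|_\infty\le\kappa. \tag{5}
$$

**Step 2: $f$ is locally a relabeling.** Take $w=w^\circ$, and note that $4\kappa<\gamma$. If $f(c)=f(c')$, then (5) gives $\|\ell(c,w^\circ)-\ell(c',w^\circ)\|_\infty\le2\kappa$. Assumption 3 forces $c=c'$, so $f$ is injective.

Let $c^1$ and $c^2$ each change one coordinate of $c^\circ$, these coordinates being distinct, and let $c^{12}$ make both changes. Put

$$
z=e(f(c^{12}))-e(f(c^1))-e(f(c^2))+e(f(c^\circ)).
$$

The same alternating sum of $\ell(\cdot,w^\circ)$ is zero, by (2). Thus (5) gives $\|\hat\Lambda(\sigma_{t-1}w^\circ)z\|_\infty\le4\kappa$, and Assumption 3 for $\hat p$ gives $z=0$.

Suppose that $f(c^1)$ and $f(c^2)$ both differ from $f(c^\circ)$ in some coordinate $j'$. Consider the indicator that coordinate $j'$ equals $f(c^\circ)_{j'}$. It is an affine function of $e(\cdot)$, so $z=0$ makes its value at $f(c^{12})$ equal to $0+0-1$. This is impossible.

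The sets of output coordinates affected by changing the different input coordinates are therefore disjoint. They are nonempty by injectivity. There are $n_i$ of them inside $I_i$, so each is a singleton $\{\pi(j)\}$. Injectivity also shows that $f$ maps the values of coordinate $j$ bijectively to those of $\pi(j)$. This defines $\sigma_t$ on component $i$, with $\sigma_tc=f(c)$ within distance one of $c^\circ$.

**Step 3: extension.** The function $F(c,w)=\hat\ell(\sigma_tc,\sigma_{t-1}w)-\ell(c,w)$ is a sum of $n_i$ terms. The $j$th depends only on $c_j$ and on the coordinates $J_{j\pi(j)}$ of $w$. By (5), Lemma 1 applies with $a=2d+1$ and proves (3) at $(i,t)$.

Now take any history in $G_t$. It has $\hat w_t=\sigma_{t-1}w_t$, and hence

$$
\|\hat\ell(\hat c_{i,t},\hat w_t)-\hat\ell(\sigma_tc_{i,t},\hat w_t)\|_\infty\le(D+1)\kappa<\gamma.
$$

Assumption 3 gives $\hat c_{i,t}=\sigma_tc_{i,t}$. Doing this for every $i$ completes the induction. ∎

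### A.3 Proof of Theorem 2 (Learning the Model)

Overlap has two consequences. First, given the probe location $(i,t)$, the law of the history through step $t$ has density in $[1/B,B]$ relative to its unprobed law. Second, for admissible log-odds vectors and their softmaxes,

$$
\tfrac12\|b-b'\|_2\le\|\ell-\ell'\|_\infty\le2kB\|b-b'\|_2. \tag{6}
$$

The left inequality follows by differentiating the softmax. The right one uses $\ell_v=\log(b_v/b_0)$ and $b_v,b'_v\ge1/(kB)$.

We also need a standard regression bound.

**Lemma 2.** *Let targets and predictors take values in a probability simplex, or in $[0,1]$. Let $f^*$ be the regression function and $\mathcal E(f)=\mathbb E\|f-f^*\|_2^2$. Suppose we observe $N$ i.i.d. samples, each differing from its clean version with probability at most $\alpha$. With probability at least $1-\delta$, least squares over a finite class $\mathcal F$ returns $\hat f$ with*

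$$
\mathcal E(\hat f)\le3\min_{\mathcal F}\mathcal E+O\big(\alpha+\log(2|\mathcal F|/\delta)/N\big).
$$

*Proof.* On a clean sample, the excess loss of $f$ over $f^*$ has absolute value at most $2$, mean $\mathcal E(f)$ and second moment at most $8\mathcal E(f)$. Corruption changes each moment by at most $4\alpha$. Bernstein's inequality and a union bound put every empirical excess loss within $\mathcal E(f)/2+O(\alpha+\log(2|\mathcal F|/\delta)/N)$ of $\mathcal E(f)$. Compare $\hat f$ with the best member of $\mathcal F$. ∎

**The net.** Partition the admissible mechanisms according to their graph and their log-probabilities rounded to precision $\xi$. Choose one admissible member from each nonempty cell. There are at most $(2n+1)^{dnH}$ graphs and $nHkq^{d+1}$ table entries, so the net has log-size $\mathrm{poly}\cdot\log(2/\xi)$. By (2) and (6), some member has word posteriors uniformly within $4n\xi$ of the truth.

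**First batch.** By Proposition 1, the regression function for (4) is $b$. Let $\mathcal E$ be the excess risk of $(\hat\phi,\hat p)$. Markov's inequality, (6) and the density bound give

$$
P(G^c)\le mHB(2kB/\kappa)^2\,\mathcal E.
$$

Fix $\alpha<\eta^{10d^2}/n^4$ and take $\xi=\sqrt\alpha/\mathrm{poly}$. By Lemma 2 without corruption, $\mathrm{poly}\cdot\alpha^{-1}\log(|\Phi|/(\alpha\delta))$ episodes give $P(G^c)\le\alpha$ with probability at least $1-\delta/2$. Since $(D+1)\kappa\le\zeta<\gamma$, Theorem 1 proves part 1. It also shows that a fresh probed history is decoded as $(\sigma_\tau s_\tau)_{\tau\le t}$, except with probability $B\alpha$.

**Second batch.** We work in the relabeled coordinates. For each probe, draw $j\in I_i$ uniformly. Regress the one-hot vector of the decoded $s_{j,t}$ on $(j,t,v)$ and the decoded $w_t$, over the same net. With a batch of the same order of size, Lemma 2 gives squared error $\mathrm{poly}\cdot\alpha$, except with probability $\delta/4$.

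Each choice of $(j,t,v)$ and of values for the true and fitted parents has probability at least $\eta^{2d}/(mHkn)$. Every entry of $\tilde p$ therefore has error at most $\mathrm{poly}\cdot\sqrt\alpha$.

For local rewards, regress $r_t$ on the probe time $t$ and the decoded $s_t$. Use a net of $[0,1]$-valued local reward functions, built in the same way. Except with probability $\delta/4$, the error $F$ at each time has $\mathbb EF(s_t)^2\le\mathrm{poly}\cdot\alpha$.

This $F$ is a sum of $2n$ functions of at most $d$ coordinates. Lemma 1, with $y^\circ=s_t$, gives

$$
\|F\|_\infty^2\le(2n3^d)^2\sum_yF(s_t+y)^2,
$$

where $y$ ranges over at most $2nq^d$ shifts, each supported on at most $d$ coordinates. The law of $s_t$ is a mixture of product measures with marginal probabilities at least $\eta$. Hence $\mathbb EF(s_t+y)^2\le\eta^{-d}\,\mathbb EF(s_t)^2$, and $\|F\|_\infty\le\mathrm{poly}\cdot\sqrt\alpha$.

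Taking $\alpha=\epsilon^2/\mathrm{poly}$ proves parts 2 and 3. ∎

### A.4 Proof of Theorem 3 and Its Corollaries

Condition on the past and on the task and policy of a probed episode. For $\psi\in\Psi$, let $\varepsilon(\psi)$ be the probability that $\psi$ differs from $\psi^*$ somewhere in the unprobed run. Let $b^\psi$ be its prediction in (4), and put $\Delta_\psi=\mathcal L(\psi,\hat p)-\mathcal L(\psi^*,\hat p)$.

By Proposition 1, the mean of $\Delta_\psi$ given $(i,t)$ and the history is

$$
\|b^\psi-b\|_2^2-\|b^{\psi^*}-b\|_2^2. \tag{7}
$$

By (3) and (6), $\|b^{\psi^*}-b\|_2\le\zeta$ at every state. So (7) is always at least $-\zeta^2$. Also, $\Delta_\psi=0$ if $\psi$ has made no error through step $t$.

Suppose that the first error of $\psi$, ordered by time and then by component, occurs at $(i,t)$. Then $\psi$ and $\psi^*$ use the same context and different component values. Assumption 3 and (6) give $\|b^\psi-b^{\psi^*}\|_2\ge\Gamma$. In this case (7) is at least $(\Gamma-\zeta)^2-\zeta^2\ge\Gamma^2/2$.

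The unprobed probabilities of these first-error events sum to $\varepsilon(\psi)$. Averaging over the probe location and using the density bound,

$$
\mathbb E\Delta_\psi\ge\Big(\frac{\Gamma^2}{2mHB}-B\zeta^2\Big)\varepsilon(\psi)\ge\mu\,\varepsilon(\psi),\qquad \mathbb E\Delta_\psi^2\le4B\,\varepsilon(\psi).
$$

The bias from the imperfect $\hat p$ is proportional to $\varepsilon(\psi)$, which is why it does not accumulate over episodes. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$,

$$
\mathbb Ee^{-\lambda\Delta_\psi}\le1-\lambda\mu\,\varepsilon(\psi)/2.
$$

Let $W$ be the total weight divided by the weight of $\psi^*$. It starts at $|\Psi|$ and is always at least $1$. Let $\bar\varepsilon$ be the weighted mean of $\varepsilon(\psi)$. By Jensen's inequality, the probe decreases $\log W$ by at least $\lambda\mu\bar\varepsilon/2$ in expectation.

Whenever the vote errs, at least half of the weight errs, so $\mathrm{err}_u\le2\bar\varepsilon$. Summing over probes gives the bound $4(\lambda\mu)^{-1}\log|\Psi|=M$. ∎

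**Proof of Corollary 1.** Apply Theorem 2 with accuracy $\epsilon'=\epsilon/(4nqH^2)$. For any task and policy, the estimated and relabeled true trajectory laws differ by at most $Hnq\epsilon'$ in total variation. The two values thus differ by at most $H^2nq\epsilon'+H\epsilon'\le\epsilon/2$. Planning in $(\tilde p,\tilde r)$ gives an $\epsilon$-optimal latent policy for every task. The agent runs it on the voted states.

For part 1, probe each episode independently with probability $\rho=\min(1,\sqrt{M/T})$. Theorem 3 gives $\rho\,\mathbb E\sum_{u\le T}\mathrm{err}_u\le M$. A probed or misdecoded episode costs at most $1$, so the regret is at most $\epsilon T+\rho T+M/\rho$. This proves the claim for $M\le T$, and the claim is trivial for $M>T$.

For part 2, freeze a uniformly chosen vote among those used in the $\lceil M/\epsilon\rceil$ episodes. By Theorem 3, its expected error probability on a fresh task is at most $\epsilon$. ∎

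**Proof of Corollary 2.** Apply Theorem 2 with constant accuracy and $\delta=\epsilon/2$, or skip this step if $p$ is known. This fixes $\sigma$.

Use $N+1$ rounds: one for each episode the learner requests, and one for its output policy under $\nu$. In each round, play $T_0=\lceil2M/\epsilon\rceil$ probed episodes, running the requested latent policy on the current vote. Then choose one of those $T_0$ votes uniformly. Use it for the requested unprobed episode or, in the last round, as the final encoder. The weights are never reset.

By Theorem 3, the expected error probabilities of the $N+1$ chosen votes sum to at most $M/T_0\le\epsilon/2$. Couple these $N+1$ runs with runs in which the learner sees $\sigma_ts_t$ directly, using the same randomness. The two agree until the first decoding error. The expected return therefore drops by at most $\epsilon/2+\delta=\epsilon$. ∎

### A.5 Proof of Theorem 4 (Fixed Instructions)

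**The latent model.** Let $R=288L$, $H=R+L+1$ and $\omega=1/(100H^2)$. Component 1 consists of key bits $K_1,\dots,K_L$. Component 2 consists of answer bits $Y_1,\dots,Y_L$, a flag $K_*$, and registers $Z_{j,u}$ for $j\in\{1,\dots,L,*\}$ and $1\le u\le R$.

At each step a bit is either *fresh* or a *copy*. A fresh bit equals a noise bit with odds $1$. A copy equals its parent XOR a noise bit with odds $\omega$. Each slot has the default word and one word naming each of its bits. A word doubles the odds of the noise in the bit it names. The schedule is as follows.

- Each $K_j$, including the flag, is fresh through step $R+1$ and then copies itself.
- $Z_{j,u}$ is fresh through step $u$, copies $K_j$ at step $u+1$, and then copies itself.
- $Y_j$ is fresh through step $R+j$, copies the action $a_{R+j}$ at the next step, and then copies itself.

The only reward is $r_H=\mathbf 1[Y_j=K_j\text{ for all }j\le L]$.

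The non-default rows of $\Lambda$ form a diagonal matrix with entries $\pm\log2$. Likelihood ratios against the default lie in $[2/3,2]$. The model is thus admissible with the stated constants and $\eta=\omega/2$.

The policy that plays the current $K_j$ at step $R+j$ succeeds unless a copy error occurs in a key or answer bit. Its value is at least $1-4L^2\omega\ge0.96$.

**The observations.** For $t>R$, define $\chi_j(s_t)=\mathbf 1[\sum_uZ_{j,u}>7R/12]$. Given the task and any probe, these $R$ registers are independent. Apart from at most two affected by a probe, each has mean within $2\omega H$ of $2/3$ if the task names $K_j$, and of $1/2$ otherwise. For large $L$, their average mean is at least $1/24$ from the threshold.

By Hoeffding's inequality, every $\chi_j$ correctly reports whether the task names $K_j$, at all $t>R$, except with probability $(L+1)He^{-L}\le2^{-L}$.

For $\theta\in\{0,1\}^L$, let $o_t=s_t$ when $t\le R$. When $t>R$, obtain $o_t$ from $s_t$ by the mask

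$$
K_j\ \mapsto\ K_j\oplus\theta_j\big(1-\chi_j(s_t)\big),\qquad j=1,\dots,L. \tag{8}
$$

The mask leaves the registers unchanged, so it is an involution.

**Part 2.** Define a *reference run* in which the learner interacts with the unmasked model and always receives reward zero. This run is independent of $\theta$.

Now add $\theta_j$ to each key bit not named by the task, at all times after $R$. This preserves the controlled law of the latent process. Indeed, such a bit is fresh and fair at step $R+1$, and afterwards it affects only its own copies. We use the transformed trajectory as the real one.

By (8), the real and reference transcripts agree until some $\chi_j$ is wrong or a reward is earned. A reward requires at least $L-1$ bits of $\theta$ to take values specified by the reference run. This has probability at most $2^{1-L}$ per episode.

Over the training episodes and one evaluation episode, the transcripts therefore differ with probability at most

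$$
(2^{L/2}+1)\cdot3\cdot2^{-L}\le6\cdot2^{-L/2}.
$$

This proves part 2.

**Part 1.** We show that a fixed encoder $\psi$ succeeds at step $R+1$ for at most one $\theta$. Suppose it succeeds for $\theta$ and $\theta'$, with injections $h$ and $h'$, where $\theta_j=0$ and $\theta'_j=1$.

Let $U$ be a uniform key. Independently, draw component 2 at step $R+1$ as $C^0$ under the default task, and as $C^j$ under the training task naming $K_j$. Replace each $\chi_j$ in (8) by its correct value, at a cost of $2^{-L}$ in probability. The observation in the default task then has the law of $(U,C^0)$. Its law in the other task is at least $2/3$ times that of $(U,C^j)$.

Except with probability $5(0.1+2^{-L})<1$, we therefore have both

$$
\psi(U,C^0)=h(U\oplus\theta)=\psi(U,C^j)
$$

and

$$
\psi(U,C^0)=h'(U\oplus\theta')\ne h'(U\oplus\theta'\oplus\mathbf 1_j)=\psi(U,C^j).
$$

This is a contradiction. The encoder of the reference run thus succeeds with probability at most $2^{-L}$. Adding the coupling error proves part 1.

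**The second class.** Apply (8) only when $\chi_*\cdot\max_{j\le L}\chi_j=1$. If the detectors are correct, the mask is active only in tasks that name both a key bit and the flag. None of these is a training task, so none is probed.

In the reference run, give the true rewards in all other tasks, and treat the masked tasks as before. The reference run is still independent of $\theta$. The same coupling bounds the return in the task naming $K_1$ and $K_*$. ∎

### A.6 Proof of Proposition 2

Both examples have zero rewards, one slot, bits $K,Z_1,\dots,Z_R$ with $R$ odd, and a parameter $\theta\in\{0,1\}$. As in A.5, there is a default word and one word doubling the noise odds of each bit. These words ensure Assumption 3.

**Without overlap.** Let $H=1$ and let all bits be fresh. Add a word $\star$ that doubles the odds of every $Z_u$ and multiplies the odds of $K$ by $2^{1-2\theta}$. The observation replaces $K$ by $K\oplus\theta\,\mathbf 1[\sum_uZ_u>7R/12]$.

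Except with probability $e^{-\Omega(R)}$, the indicator reports whether the word is $\star$. With the correct indicator, the law of the observation does not depend on $\theta$. Yet $\star$ favors the same value of every bit as that bit's own word only when $\theta=0$.

**Without a bound on children.** Let $H=2$. At step 1 all bits are fresh and directly observed. At step 2, each $Z_u$ is $a_1$ XOR noise, and $K$ is $\theta a_1$ XOR noise, with default noise odds $1/4$. The observation replaces $K$ by $K\oplus\theta\operatorname{maj}(Z)$.

The majority equals $a_1$ except with probability $e^{-\Omega(R)}$, and then $\theta$ cancels. Yet every bit depends on the action only when $\theta=1$.

In both examples the distinguishing property is invariant under relabeling, and the relevant probabilities differ by at least $1/3$. An estimate of accuracy $1/20$ therefore determines $\theta$. The two transcripts of $N$ episodes can be coupled to agree except with probability $Ne^{-\Omega(R)}$, which forces $N=e^{\Omega(n)}$. ∎

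### A.7 Extended Discussions

The guarantees are statistical. We do not claim efficient algorithms for minimizing (4), voting over $\Psi$ or planning, and we have not optimized the exponents. The latent variables are categorical, and Theorem 1 uses this to recover states exactly at each step. The continuous case remains open.

Probes require an environment in which a word can change without a reset. For an object word, this means that the alternative objects must be present in the scene.

Finally, the control lower bound uses a goal that involves many bits, whereas the identification lower bound holds equally with zero rewards. We leave open whether probes are also necessary for control when rewards are local.
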